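# Quadratic Majorants on Few Variables Suffice Where the Determinant Is Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of (0,1)-quadratic programming accounts for all quadratic majorants with zero trace. Majorants with positive trace close the remaining gap, but they may involve all $n$ variables. We ask how many variables are needed to cut off a given feasible matrix $Y$, and we bound this number in terms of $\det Y$ alone. If $\det Y\ge\delta>0$, a pivoting procedure finds a principal submatrix of order at most $10^6\delta^{-7}(1+\ln(1/\delta))^3$ that lies in the cut polytope if and only if $Y$ does. Order about $1/\delta$ can be necessary, and no bound polynomial in $\|Y-I\|_F$ and $1/\lambda_{\min}(Y)$ is possible. As applications, we obtain an approximate structure theorem for majorants with positive trace. We also show that, up to renumbering, only finitely many facets of all the cut polytopes come within a given Frobenius distance $\rho<1$ of the barycentre. The threshold 1 is sharp.

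**Key words:** Quadratic boolean programming, semidefinite programming, quadratic majorants, cut polytope, exact subgraph constraints, Schur complement.

## 1. Introduction

### 1.1. Majorants with Nonzero Trace

Let $Q$ be symmetric and $F=\{-1,1\}^n$. After homogenization, an unconstrained (0,1)-quadratic program takes the form

$$(P)\qquad \mu^*:=\max\ x^tQx,\quad x\in F.$$

Its semidefinite bound is the maximum of $\langle Q,Y\rangle$ over

$$\mathcal E_n:=\{Y\succeq0:\ \operatorname{diag}(Y)=e\},$$

while $\mu^*$ is the maximum over the *cut polytope* $\mathcal C_n:=\operatorname{conv}\{xx^t:x\in F\}$.

We call a symmetric matrix $U$ a *majorant* if $x^tUx\ge0$ on $F$. Replacing $Q$ by $Q+U$ then gives another upper bound for (P). Poljak, Rendl and Wolkowicz [10, Section 2.3] proved that majorants with zero trace are diagonal, so the Lagrange multipliers already supply them. They left nonzero trace aside.

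A majorant *cuts off* $Y\in\mathcal E_n$ if $\langle U,Y\rangle<0$. Such a majorant exists exactly when $Y\notin\mathcal C_n$, and its trace is positive. We study the following question.

> How many variables must a majorant involve in order to cut off a given $Y$?

The answer is governed by the barrier $-\ln\det Y$ of interior point methods. For $0<\delta\le1$, put

$$N(\delta):=10^6\,\delta^{-7}\bigl(1+\ln(1/\delta)\bigr)^3. \tag{1.1}$$

Our main result is that every $Y\in\mathcal E_n\setminus\mathcal C_n$ with $\det Y\ge\delta$ is cut off by a majorant on at most $N(\delta)$ variables. This bound depends neither on $n$ nor on the distance from $Y$ to $\mathcal C_n$. The worst case is at least of order $1/\delta$, so the growth is polynomial. We do not determine the exponent.

### 1.2. Historical Background

Membership in $\mathcal C_n$ is NP-complete [9]; see also [5]. Sufficient conditions come from rounding. One may apply the arcsine map to $Y$ [8], or shrink $Y$ towards $I$ by a factor of order $\log n$ [6].

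Necessary conditions come from principal submatrices. Requiring all those of order $k$ to lie in $\mathcal C_k$ gives the exact subgraph hierarchy of [1]. For fixed $k$, these constraints do not improve the worst-case ratio for max-cut [12]. We show that they nevertheless describe $\mathcal C_n$ exactly on each level set $\det Y\ge\delta$, at a level independent of $n$. We know of no earlier result of this kind.

Distances from the facets to the barycentre were studied in [7], where the triangle facets are conjectured to be the closest. Our application concerns a different matter, namely the point at which the distances first accumulate.

Our proof uses a theorem of Ball and Prodromou [2]. Generating binary variables with linear conditional means is a known technique in statistics [11]. Conditioning on a few variables until a potential stops decreasing is familiar from approximate rounding [4]. Here the conclusion has to be exact, and for this we need a second potential.

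### 1.3. Outline

Section 2 treats the special case in which all variables outside a given set are weakly correlated. Section 3 gives a recipe that reduces the general case to this one, followed by two lower bounds. Section 4 contains applications to membership testing, majorants and facets.

### 1.4. Preliminaries

We write $\langle A,B\rangle=\operatorname{trace}AB$, and $\|A\|_F$ for the associated norm. The vector of ones is $e$. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero, and $A_K$ is the principal submatrix on the index set $K$. We drop the subscript of $\mathcal C_n$ when the order is clear.

A random vector $x$ with entries $\pm1$ *realizes* $Y$ if $\mathbb E\,xx^t=Y$. Such a vector exists if and only if $Y\in\mathcal C$. After multiplication by an independent uniform sign, it has mean zero.

Let $Y\in\mathcal E_n$ be nonsingular, let $K$ be an index set, and let $L$ be its complement. The Schur complement of $Y_K$ is

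$$S:=Y_L-Y_{LK}Y_K^{-1}Y_{KL}.$$

For $j\in L$, put

$$\beta_j:=Y_K^{-1}Y_{Kj},\qquad r_j:=\beta_j^tY_K\beta_j=1-S_{jj},\qquad w_j:=r_j+\sum_{i\in L\setminus\{j\}}S_{ij}^2 .$$

We have $\det Y=\det Y_K\det S$, and both factors are at most 1 by Hadamard's inequality. Empty matrices have determinant 1.

## 2. Special Case that the Remaining Correlations Are Weak

In this section $K$ is given. We find conditions under which every realization of $Y_K$ extends to a realization of $Y$.

### 2.1. Matrices with Small Spread

THEOREM 1 (Ball and Prodromou [2]). *Let $V\subseteq\mathbb R^n$ be a subspace with orthogonal projection $\Pi$. There is a random vector $v$ in $V\cap[-1,1]^n$ with $\mathbb E\,vv^t\succeq\Pi$.*

We use this theorem in the following dual form.

LEMMA 2. *If $Z$ is symmetric and $\lambda_{\max}(Z)-\lambda_{\min}(Z)\le1$, then $I+\operatorname{off}(Z)\in\mathcal C$.*

*Proof.* By adding a multiple of $I$, we may assume $0\preceq Z\preceq I$. Let $A$ be symmetric with zero diagonal. Apply Theorem 1 to the span of the eigenvectors of $A$ with positive eigenvalues. Then

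$$\langle A,Z\rangle\le\langle A,\Pi\rangle\le\mathbb E\,v^tAv\le\max_{x\in F}x^tAx.$$

The last step holds because $x^tAx$ is multilinear. Hence no hyperplane separates $I+\operatorname{off}(Z)$ from $\mathcal C$. □

### 2.2. Prescribed Conditional Means

LEMMA 3. *Let $\psi$ be a random vector in $[-1,1]^L$ with $\mathbb E\psi_j^2\le\tau^2$ for all $j$, where $0\le\tau\le1/4$. For a symmetric $T$ with zero diagonal, define*

$$T'_{ij}:=T_{ij}/g_{ij},\qquad g_{ij}:=\mathbb E(1-|\psi_i|)(1-|\psi_j|).$$

*Then $\|T'-T\|_F\le4\tau\|T\|_F$. If $I+T'\in\mathcal C$, then the probability space can be extended by a sign vector $y$ that has conditional mean $\psi$, given the original space, and satisfies*

$$\mathbb E\,y_iy_j=\mathbb E\,\psi_i\psi_j+T_{ij},\qquad i\ne j.$$

*Proof.* We have $1-2\tau\le g_{ij}\le1$, so $0\le1/g_{ij}-1\le4\tau$. This proves the norm bound.

Let $\xi$ be an independent realization of $I+T'$ with mean zero. Given everything chosen so far, draw the $y_j$ independently with means

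$$\psi_j+(1-|\psi_j|)\xi_j\in[-1,1].$$

Averaging over $\xi$ gives the conditional mean $\psi$. It also gives $\mathbb E\,y_iy_j=\mathbb E\,\psi_i\psi_j+g_{ij}T'_{ij}$ for $i\neq j$. □

### 2.3. The Extension

Fix $0<\delta\le1$, and set

$$D:=\ln(1/\delta),\qquad H:=1+D,\qquad \varepsilon:=\frac\delta3,\qquad \tau:=\frac{\varepsilon}{96H}.$$

Choose a rational number $\theta$ with

$$\frac{\delta^3}{125000H^2}\le\theta\le2\varepsilon\tau^2=\frac{\delta^3}{124416H^2}. \tag{2.1}$$

PROPOSITION 4. *Let $Y\in\mathcal E_n$ satisfy $\det Y\ge\delta$. Suppose that*

$$\|\beta_j\|_1\le1\quad\text{and}\quad w_j\le\theta\qquad\text{for all }j\in L. \tag{2.2}$$

*Then every realization of $Y_K$ extends to a realization of $Y$.*

*Proof.* We may assume $L\ne\emptyset$. We first bound the eigenvalues $s_i$ of $S$. Since $\operatorname{trace}S\le|L|$ and $\det S\ge\delta$,

$$\sum_i(s_i-1-\ln s_i)\le D.$$

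Each term is nonnegative, so $-\ln s_i\le D+1$, and hence $s_i\ge\varepsilon$. Moreover, $s-1-\ln s\ge(\sqrt s-1)^2$. Therefore $\sum_i(\sqrt{s_i}-1)^2\le D$ and $\sqrt{s_i}+1\le2+\sqrt D$. This gives

$$R:=\|S-I\|_F\le\sqrt D\,(2+\sqrt D)\le2H. \tag{2.3}$$

Let $x$ realize $Y_K$, and put $\psi_j:=\beta_j^tx$. By (2.2), $|\psi_j|\le1$ and $\mathbb E\psi_j^2=r_j\le\tau^2$. Also,

$$\mathbb E\,\psi x^t=Y_{LK},\qquad \mathbb E\,\psi\psi^t=Y_L-S.$$

Apply Lemma 3 to $\psi$ and $T_1:=\operatorname{off}(S)$. The resulting vector $(x,y)$ realizes $Y$, provided that $I+T_1'\in\mathcal C$.

To prove this inclusion, we remove the large eigenvalues of $S$. Let $P$ be the positive part of $S-(1+\varepsilon/2)I$. The inequality $t-\varepsilon/2\le t^2/(2\varepsilon)$ shows that $P\preceq(S-I)^2/(2\varepsilon)$. Thus

$$P_{jj}\le w_j/(2\varepsilon)\le\tau^2.$$

By (2.3), the rank $h$ of $P$ is at most $16H^2/\varepsilon^2$. Write $P=\sum_{a=1}^hp_ap_a^t$, and put $\phi:=\sum_a\eta_ap_a$, where the $\eta_a$ are independent uniform signs. Then

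$$\mathbb E\,\phi\phi^t=P,\qquad \phi_j^2\le hP_{jj}\le16/96^2<1.$$

Apply Lemma 3 again, now to $\phi$ and $T_2:=T_1'-\operatorname{off}(P)$. It shows that $I+T_1'\in\mathcal C$, provided that $I+T_2'\in\mathcal C$.

The eigenvalues of $S-P$ are $\min(s_i,1+\varepsilon/2)$. They lie in $[\varepsilon,1+\varepsilon/2]$, and

$$\|\operatorname{off}(S-P)\|_F\le\|S-P-I\|_F\le R.$$

Hence $\|T_2\|_F\le R+4\tau R\le2R$. We can therefore write $T_2'=\operatorname{off}(S-P+E)$, where

$$E:=(T_1'-T_1)+(T_2'-T_2),\qquad \|E\|_F\le12\tau R\le\varepsilon/4.$$

The eigenvalues of $S-P+E$ lie in $[3\varepsilon/4,\,1+3\varepsilon/4]$. Lemma 2 now gives $I+T_2'\in\mathcal C$. □

## 3. General Case

We now construct a set $K$ that satisfies (2.2).

**RECIPE**

1. Start with $K=\emptyset$.
2. Compute $S$, $\beta_j$ and $w_j$ for the current $K$.
3. If some $j\in L$ has $\|\beta_j\|_1>1$ or $w_j>\theta$, move one such $j$ into $K$ and return to step 2.
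4. Otherwise output $K$.

### 3.1. Size of the Set

As $K$ grows, the vectors $\beta_j$ gain coordinates, and ever weaker correlations can violate $\|\beta_j\|_1\le1$. The main point is that the recipe still stops early.

THEOREM 5. *Let $Y\in\mathcal E_n$ satisfy $\det Y\ge\delta>0$. The recipe returns a set $K$ with $|K|\le N(\delta)$, and every realization of $Y_K$ extends to one of $Y$. In particular,*

$$Y\in\mathcal C_n\iff Y_K\in\mathcal C_{|K|}.$$

*Proof.* By Proposition 4, we only have to bound $|K|$. Primes will denote values after an index $j$ has been moved.

The first potential is

$$\Phi:=\operatorname{trace}S-|L|-2\ln\det S.$$

Initially $\Phi\le2D$. It is always nonnegative, because $s-1-\ln s\ge0$ and $\det S\le1$. The pivoting formulas are

$$\det S'=\frac{\det S}{1-r_j},\qquad \operatorname{trace}S'=\operatorname{trace}S-(1-r_j)-\frac{\sum_{i\ne j}S_{ij}^2}{1-r_j}.$$

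They give

$$\Phi'-\Phi=r_j+2\ln(1-r_j)-\frac{\sum_{i\ne j}S_{ij}^2}{1-r_j}\le-w_j.$$

So at most $2D/\theta$ steps have $w_j>\theta$.

The second potential is

$$\Psi:=M\,(\det Y_K)^4,\qquad M:=\max_{x\in\{-1,1\}^K}x^tY_K^{-1}x.$$

Initially $\Psi=0$. For $x\in\{-1,1\}^{K'}$, block inversion gives

$$x^tY_{K'}^{-1}x=x_K^tY_K^{-1}x_K+\frac{(x_j-\beta_j^tx_K)^2}{1-r_j}.$$

Consequently

$$M'\le M+\frac{(1+\|\beta_j\|_1)^2}{1-r_j},\qquad \det Y_{K'}=(1-r_j)\det Y_K. \tag{3.1}$$

The Cauchy–Schwarz inequality also gives $\|\beta_j\|_1^2=\max_x(\beta_j^tx)^2\le r_jM$.

Suppose that $\|\beta_j\|_1>1$. Then $(1+\|\beta_j\|_1)^2\le4r_jM$, and so

$$M'\le M\Bigl(1+\frac{4r_j}{1-r_j}\Bigr)\le\frac{M}{(1-r_j)^4}.$$

Thus $\Psi'\le\Psi$ in this case.

Suppose instead that $\|\beta_j\|_1\le1$. Then (3.1) gives $\Psi'\le\Psi+4$. Such a step has $w_j>\theta$, so it occurs at most $2D/\theta$ times.

At termination we therefore have $\Psi\le8D/\theta$. Averaging over $x$ shows that $M\ge\operatorname{trace}Y_K^{-1}\ge|K|$. Since $\det Y_K\ge\delta$, we conclude from (2.1) that

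$$|K|\le\frac{8D}{\theta\,\delta^4}\le10^6H^3\delta^{-7}.\qquad\square$$

### 3.2. Lower Bounds

EXAMPLE 3.1. Let $k\ge3$ be odd, and let $Y=(1+t)I-t\,ee^t$ have order $k$, with $t$ slightly larger than $1/k$. Then $e^tYe<1$, whereas $(e^tx)^2\ge1$ for every sign vector $x$. Hence $Y\notin\mathcal C_k$.

A uniformly random sign vector of length $k-1$ with zero sum has correlations $-1/(k-2)$. Mixing it with independent signs realizes every proper principal submatrix of $Y$. Finally, as $t\downarrow1/k$,

$$\det Y\to\frac{(1+1/k)^{k-1}}{k}>\frac1k.$$

So, for $\delta\le1/3$, no bound below the largest odd integer $k\le1/\delta$ can replace $N(\delta)$.

In this example the determinant is small because of a single eigenvalue. One might therefore hope for a bound polynomial in $1/\lambda_{\min}(Y)$ and $\|Y-I\|_F$. We show that there is none.

THEOREM 6. *There is a constant $c>0$ such that, for infinitely many $n$, some $Y\in\mathcal E_n\setminus\mathcal C_n$ satisfies*

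$$\|Y-I\|_F\le c^{-1}\log^2n,\qquad \lambda_{\min}(Y)\ge c/\log^5n,$$

*and has all its principal submatrices of order at most $cn/\log^4n$ in $\mathcal C$.*

*Proof.* We use second moments to force a linear form to vanish outside a very rare event. We then add a variable whose correlation with this form is too large.

*Construction.* Let $m$ be large. Take 0,1 variables $a_1,b_1,\dots,a_m,b_m$ with $b_i\le a_i$. We write $z$ for any one of them, and $\operatorname{ind}z$ for its subscript. Put $\pi_0=1$, $c_0=0$, and

$$c_j:=\pi_{j-1}(a_j-b_j),\qquad \pi_j:=\pi_{j-1}-c_j\qquad(1\le j\le m),$$

$$s_{j,z}:=c_j+\pi_jz\qquad(0\le j<\operatorname{ind}z).$$

All these quantities are 0 or 1, and $s_{0,z}=z$. With $f_{j,z}:=\pi_{j-1}z$, we have for $j\ge1$

$$c_j=s_{j-1,a_j}-s_{j-1,b_j},\qquad f_{j,z}=s_{j-1,z}-c_{j-1}, \tag{3.2}$$

and $s_{j,z}=\max(c_j,f_{j,z})$.

Identify an assignment with the set of variables equal to 1. The assignments of *level* $j$ are

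$$\{a_j\},\qquad\{a_j,b_j\},\qquad\{a_j,a_i\},\qquad\{a_j,a_i,b_i\}\qquad(i>j).$$

Give each of them probability $p_j:=2^{-j}/(4m)$. Give the remaining probability, which is at least $1/2$, to $\emptyset$. For $j\ge1$, the variable $s_{j,z}$ vanishes on $\emptyset$ and on the levels below $j$. Hence $\mathbb P(s_{j,z}=1)\le2^{-j}$.

Define a random sign vector $x$ with the following coordinates:

- an independent uniform sign $x_0$;
- a coordinate $x_z=x_0(2z-1)$ for each $z$;
- a block of $2^j$ coordinates for each $s_{j,z}$ with $j\ge1$.

If $s_{j,z}=1$, all coordinates of its block equal $x_0$. Otherwise the block is an independent uniform sign vector with zero sum. In both cases the block has average $x_0s_{j,z}$.

Put $X:=\mathbb E\,xx^t$. By (3.2), $x_0c_m=\gamma^tx$ for a vector $\gamma$ with $\|\gamma\|_2\le1$. Also $\mathbb P(c_m=1)=p_m$. With a further independent uniform sign $\eta$, put

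$$y:=2x_0c_m+\sqrt{1-4p_m}\;\eta.$$

Let $Y$ be the second moment matrix of $(x,y)$. Then $Y\in\mathcal E_n$, and $n=\Theta(2^m)$.

*Nonmembership.* Suppose that a sign vector $(\tilde x,\tilde y)$ realizes $Y$. Put $\tilde s_{0,z}=\tilde z:=(1+\tilde x_0\tilde x_z)/2$. For $j\ge1$, let $\tilde s_{j,z}$ be $\tilde x_0$ times the average of the corresponding block. Define $\tilde c_j$ and $\tilde f_{j,z}$ by the linear formulas (3.2), with $\tilde c_0=0$.

Each of these variables is $\tilde x_0$ times a linear form, and so is the constant 1. Every polynomial of degree at most two in them therefore has the same expectation as in the construction. In particular $\mathbb E\,\tilde b_i(1-\tilde a_i)=0$, so $\tilde b_i\le\tilde a_i$ almost surely.

We claim that, almost surely, $\tilde s_{j,z}$ is the value of $s_{j,z}$ at the assignment $(\tilde a,\tilde b)$. This is clear for $j=0$. If it holds below $j$, then $\tilde c_j$ and $\tilde f_{j,z}$ also have their intended values, which are 0 or 1. For $u,f\in\{0,1\}$ and $|s|\le1$,

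$$(s-u-f)^2-uf\ge0,$$

with equality exactly when $s=\max(u,f)$. At $(s,u,f)=(\tilde s_{j,z},\tilde c_j,\tilde f_{j,z})$, the left side has expectation zero. The claim follows by induction.

Thus $\tilde c_m\in\{0,1\}$, and $\mathbb E\,\tilde y\tilde x_0\tilde c_m\le\mathbb E\,\tilde c_m=p_m$. But $Y$ prescribes the value $2p_m$ for this expectation. Hence $Y\notin\mathcal C_n$.

*Eigenvalues.* A vector with zero sum that is supported in the block of $s_{j,z}$ is an eigenvector of $X$. Its eigenvalue is

$$\mathbb P(s_{j,z}=0)\,\frac{2^j}{2^j-1}\in\Bigl[1,\ 1+\frac1{2^j-1}\Bigr].$$

The orthogonal complement $W$ of these vectors consists of the vectors that are constant on each block. It has dimension $O(m^2)$. In its natural orthonormal basis, the diagonal entries of $X$ are at most 1. It follows that $\|X-I\|_F=O(m^2)$.

Let $v\in W$ satisfy $v^tXv=1$, and write

$$G:=x_0\,v^tx=\alpha+\sum_{j,z}\alpha_{j,z}s_{j,z}.$$

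Since $\mathbb E\,G^2=1$, we have $|G|\le h_j:=p_j^{-1/2}$ on level $j$ and on $\emptyset$. For $j\le\operatorname{ind}z$, put $\sigma_{j,z}:=\sum_{l<j}\alpha_{l,z}$. Put also $C_j:=\sum_z\alpha_{j,z}$, so that $C_m=0$. Then $G(\emptyset)=\alpha$, and for $i>j\ge 1$,

$$\begin{aligned}
G(\{a_j\})&=\alpha+C_j+\sigma_{j,a_j},\\
G(\{a_j,b_j\})&=\alpha+\sigma_{j,a_j}+\sigma_{j,b_j},\\
G(\{a_j,a_i\})&=G(\{a_j\})+\sigma_{j,a_i},\\
G(\{a_j,a_i,b_i\})&=G(\{a_j,a_i\})+\sigma_{j,b_i}.
\end{aligned}$$

The first two equations hold for $j=m$ as well.

The last three equations give $\sigma_{j,a_j}+\sigma_{j,b_j}=O(h_j)$, and $\sigma_{j,z}=O(h_j)$ when $\operatorname{ind}z>j$. Hence

$$C_j=\sum_{\operatorname{ind}z>j}(\sigma_{j+1,z}-\sigma_{j,z})=O(mh_j).$$

The first equation now bounds $\sigma_{j,a_j}$, and then $\sigma_{j,b_j}$, by $O(mh_j)$. Therefore $\alpha_{j,z}^2=O(m^32^j)$ for all $j$ and $z$.

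The entries of $v$ are $2^{-j}\alpha_{j,z}$ on the block of $s_{j,z}$, $\alpha_{0,z}/2$ at $x_z$, and $\alpha+\sum_z\alpha_{0,z}/2$ at $x_0$. So $\|v\|_2^2=O(m^5)$, which gives $\lambda_{\min}(X)=\Omega(m^{-5})$.

For all $v$ and $t$, the quadratic form of $Y$ at $(v,t)$ equals

$$(v+2t\gamma)^tX(v+2t\gamma)+(1-4p_m)t^2.$$

Thus $\lambda_{\min}(Y)=\Omega(m^{-5})$. The border of $Y$ is $2X\gamma$, so $\|Y-I\|_F=O(m^2)$.

*Submatrices.* Let $K$ be a set of at most $\lambda_{\min}(X)/(4p_m)$ coordinates of $x$. This allows $|K|$ to be of order $2^m/m^4$. Put $\beta:=X_K^{-1}\mathbb E(x_Ky)$. Then $\beta^tx_K$ is an orthogonal projection of $2x_0c_m$, so $\beta^tX_K\beta\le4p_m$. Therefore

$$\|\beta\|_1^2\le\frac{4p_m|K|}{\lambda_{\min}(X)}\le1.$$

A sign with conditional mean $\beta^tx_K$, together with $x_K$, realizes the submatrix of $Y$ on $K$ and the last index. □

## 4. Applications

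Let $\mathcal M_k$ denote the cone of all sums of majorants that involve at most $k$ variables each. A matrix $Y\in\mathcal E_n$ satisfies $\langle V,Y\rangle\ge0$ for all $V\in\mathcal M_k$ exactly when its principal submatrices of order at most $k$ lie in $\mathcal C$.

### 4.1. Exact Subgraph Constraints and Membership

COROLLARY 7. *On the set $\{Y\in\mathcal E_n:\det Y\ge\delta\}$, where $\delta>0$, the exact subgraph constraints of order at most $N(\delta)$ describe $\mathcal C_n$. For rational $Y$ in this set, membership in $\mathcal C_n$ can be decided in time $2^{O(N(\delta))}$ times a polynomial in the input length. If $Y\notin\mathcal C_n$, a majorant that cuts it off is found within the same time.*

*Proof.* The first assertion follows from Theorem 5. The recipe takes polynomial time. The condition $Y_K\in\mathcal C$ is a linear program with $2^{|K|}$ variables. If it is infeasible, a Farkas certificate gives the majorant. □

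### 4.2. Structure of Majorants

A majorant with zero trace vanishes on $F$ [10]. For positive trace there are two evident sources of majorants: positive semidefinite matrices and inequalities on few variables. Up to a small mean square error there are no others, uniformly in $n$.

THEOREM 8. *Let $0<\eta\le1$ and $k=\lfloor N(\exp(-8/\eta^2))\rfloor$. For every $n$ and every majorant $U$ with trace 1, there are $P\succeq0$ and $V\in\mathcal M_k$ such that*

$$2^{-n}\sum_{x\in F}\bigl(x^t(U-P-V)x\bigr)^2<\eta^2.$$

*Proof.* Regard quadratic forms as functions on $F$. The mean square of $x^tAx$ is

$$(\operatorname{trace}A)^2+2\|\operatorname{off}(A)\|_F^2.$$

The linear functionals on these functions are $A\mapsto\langle A,Z\rangle$, where $Z$ has a constant diagonal $s$. The squared norm of such a functional is $s^2+\|\operatorname{off}(Z)\|_F^2/2$.

Suppose that the assertion fails. By separation, some $Z$ of norm 1 is nonnegative on all $P+V$ and satisfies $\langle U,Z\rangle\le-\eta$. In particular $Z\succeq0$ and $s\ge0$. Put $t:=\eta/2$ and $Y:=(Z+tI)/(s+t)$. Then $Y\in\mathcal E_n$, and

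$$\lambda_{\min}(Y)\ge\frac t{s+t},\qquad\|Y-I\|_F^2\le\frac2{(s+t)^2}.$$

Since $\lambda-1-\ln\lambda\le(\lambda-1)^2/\lambda$, we obtain

$$-\ln\det Y\le\frac{\|Y-I\|_F^2}{\lambda_{\min}(Y)}\le\frac2{t^2}=\frac8{\eta^2}.$$

Majorants have nonnegative trace, so $\langle V,Y\rangle\ge0$ for all $V\in\mathcal M_k$. Theorem 5 gives $Y\in\mathcal C_n$. This contradicts $\langle U,Y\rangle\le(t-\eta)/(s+t)<0$. □

### 4.3. Facets near the Barycentre

The barycentre of $\mathcal C_n$ is $I$. By the *distance* of a facet we mean the minimum of $\|Y-I\|_F$ over the facet itself, rather than over its hyperplane. We write facet inequalities in terms of the off-diagonal entries, and we identify two of them if they differ only by scaling or by renumbering the variables.

THEOREM 9.

(a) *If a facet of $\mathcal C_n$ contains a matrix with determinant at least $\delta>0$, then its inequality involves at most $N(\delta)$ variables.*

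(b) *For each $\rho<1$, only finitely many inequalities define facets at distance at most $\rho$, over all $n$ together.*

(c) *The facet distances smaller than 1, over all $n$ together, form an infinite increasing sequence with limit 1.*

*Proof.* Fix a finite linear description of $\mathcal C_k$ for each $k$, and let $0<\delta'<\delta$. The positive definite matrices with unit diagonal and determinant greater than $\delta'$ form a relatively open set. By Theorem 5, $\mathcal C_n$ coincides on this set with the polyhedron given by our descriptions of the submatrices of order at most $N(\delta')$.

The facet in (a) has a relative interior point in this open set. Its inequality must therefore be one of those defining the polyhedron. Up to renumbering, these form a finite list that does not depend on $n$. Letting $\delta'\uparrow\delta$ proves (a).

Now let $Y\in\mathcal C_n$ satisfy $\|Y-I\|_F\le\rho<1$, and write its eigenvalues as $1+u_i$. Since $\sum_iu_i=0$,

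$$-\ln\det Y\le\sum_{l\ge2}\frac1l\sum_i|u_i|^l\le\sum_{l\ge2}\frac{\rho^l}l\le-\ln(1-\rho).$$

So $\det Y\ge1-\rho$, and the finite list above proves (b).

If an inequality involves only the variables in $K$, then replacing $Y$ by $Y_K\oplus I$ stays on the facet and does not increase the distance. The distance thus depends only on the inequality, and not on $n$.

For odd $k\ge3$, the inequality $(x_1+\dots+x_k)^2\ge1$ defines a facet [3]. The nearest point of its hyperplane has off-diagonal entries $-1/k$ on these variables and zero elsewhere. This point is the average of the vertices of the facet, so the distance is $\sqrt{1-1/k}$. Together with (b), this proves (c). □

The threshold 1 is also the largest radius for which the ball about $I$, among symmetric matrices with unit diagonal, lies in $\mathcal E_n$ for every $n$. Indeed, $\lambda_{\min}(Y)\ge1-\|Y-I\|_F$, while the singular matrix with off-diagonal entries $-1/(n-1)$ has distance $\sqrt{n/(n-1)}$.

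## 5. Concluding Remarks

On the level set $\det Y\ge\delta$, all that the semidefinite relaxation misses is detected by majorants on polynomially many variables in $1/\delta$, whatever the dimension. The relevant variables are found by pivoting.

The best exponent lies between 1 and 7, and we do not know whether the odd clique inequalities of Example 3.1 are the worst case. We have not tried to make the constants practical. Theorem 5 gives no information at singular matrices, which include the feasible points of relaxations with squared linear equality constraints. It would be interesting to have a version for such constraints, with the determinant taken on the minimal face.
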